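# Strongly Pigou-Dalton Criteria beyond Binary Valuations: Ternary Consistency & Its Exact Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider allocations of indivisible items that maximize utilitarian welfare, ranked by a symmetric, strongly Pigou-Dalton (SPD) criterion. For binary additive or submodular valuations, all such criteria are known to have the same optimums, and optimal profiles have Chebyshev distance at most 1. We determine the item values for which this behavior persists. For additive valuations with values in $\{0,1,2\}$, all SPD criteria still have the same optimums, although finding one is NP-hard, and optimal profiles have distance at most 2. The same holds for a class of submodular valuations containing the binary ones. Conversely, if the permitted positive values are not contained in a set $\{a,2a\}$, then the criteria can disagree and the distance is unbounded. With $n$ agents and positive values in $[W/4,W]$, two optimums of the same standard criterion, such as Nash welfare or leximin, can be $\Omega(W\log n)$ apart. Finally, we give an SPD criterion, depending only on $n$, whose optimums are less than $6W$ apart for all additive valuations with values at most $W$.

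## 1 Introduction

A planner who wants an efficient and equal allocation must choose a measure of inequality, and then choose among its optimums. Under binary valuations, neither choice matters much. Aziz and Rey [6] showed that LexiMin and Nash welfare agree for binary additive valuations. Benabbou et al. [8] and Babaioff et al. [7] extended the agreement to all SPD criteria and to binary submodular valuations. Zhu, Jin, Luo and Cao [16] studied the second choice. They showed that an agent's income varies by at most 1 over the optimums, and that in the additive case the optimums decompose into layers.

We ask which sets of item values have these properties. The known proofs characterize optimality by the absence of an improving transfer. Once items of value 2 are allowed, the problem is NP-hard, so one might expect the properties to end at binary valuations. They extend exactly one step further. We consider three scenarios.

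- **TER.** Additive valuations with item values in $\{0,1,2\}$.
- **TER-SUB.** The items are split into sets $M_1,M_2$, and $v_i(S)=r_i(S\cap M_1)+2r'_i(S\cap M_2)$, where $r_i,r'_i$ are binary submodular (matroid rank) functions.
- **ADD.** Nonnegative additive valuations with largest item value $W$. We write ADD($V$) when all positive values lie in $V$.

As in [8,16], only allocations of maximum utilitarian social welfare (max-USW) are compared. The results are as follows.

(a) In TER and TER-SUB, all SPD criteria have the same optimums. Optimal profiles have Chebyshev distance at most 2, and their non-adjacent layers can be chosen independently.

(b) In ADD($V$), consistency of the SPD criteria and boundedness of the distance are each equivalent to $V\subseteq\{a,2a\}$ for some $a$.

(c) In ADD, two optimums of the same standard criterion can be $\Omega(W\log n)$ apart. A specially designed SPD criterion keeps the distance below $6W$.

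| Scenario | SPD consistency | Worst-case Chebyshev distance |
|---|---|---|
| Binary additive or submodular | Yes [7,8] | 1 [9,16] |
| TER and TER-SUB | Yes | 2 |
| ADD($V$), $V$ in no set $\{a,2a\}$ | No | $\Omega(\log n/\log\log n)$ for some criterion |
| ADD, standard criteria | No | $\Omega(W\log n)$ for each criterion |
| ADD, criterion of Theorem 6 | – | less than $6W$ |

*Table 1. Known results (first row) and new results.*

**Related work.** Consistency amounts to the existence of a least majorized, or Lorenz dominating, profile. Binary profiles form an M-convex set, and such sets have least majorized elements (Tamir [15], Frank and Murota [9]). Frank and Murota also describe these elements by a canonical partition and a matroid, which yields the distance bound 1. Our proof of (a) extends existence to $B_1+2B_2$ for M-convex sets $B_1,B_2$. Such a sum need not be M-convex. The closest earlier work is by Kawase, Nishimura and Sumita [11], on mixtures of divisible and indivisible binary items. There, proximity survives but consistency fails.

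In scheduling terms, TER is restricted assignment with job sizes 1 and 2. A schedule that is optimal for all $\ell_p$ norms was known to exist for unit jobs [2], and simultaneous 2-approximations are known for arbitrary sizes [5,10]. To our knowledge, exact simultaneous optimality for sizes 1 and 2 is new. Work on two-valued goods, such as [1], studies the computation of an optimum without the max-USW requirement.

Moving one allocation toward another by exchanges is a standard technique [8,13,16]. The additional ingredient here is a stopping rule, which keeps the upper part of one profile and the lower part of another. The tree in Section 4 resembles the layered examples used for selfish scheduling [4], but it must resist every reallocation, not only single moves.

## 2 Preliminaries

There are $n$ agents and $m$ items, and $[k]=\{1,\dots,k\}$. **All allocations are max-USW.** The *income* of an agent is her value for her bundle. The *profile* of an allocation is the vector of incomes, and $P$ is the set of profiles. All profiles have the same sum. The *Chebyshev distance* of $x$ and $y$ is $\max_i|x_i-y_i|$.

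In ADD, max-USW means that each item $o$ goes to an agent who has the highest value $w_o$ for it. We say that these agents *like* $o$, and we discard items with $w_o=0$. An item liked by only one agent is *private*. In our additive constructions, every agent values $o$ at $w_o$ or 0. For such valuations Pareto optimality implies max-USW, so the requirement is no restriction for LexiMin or Nash welfare.

**Definition 1 (SPD criterion).** A *criterion* is a symmetric function $f$ from $\mathbb R^n_{\ge0}$ to a totally ordered set, where lower is better. It is *SPD* if it strictly decreases whenever two unequal coordinates are replaced by two numbers that lie strictly between them and have the same sum.

**Example 1 (Standard criteria).** The following criteria are SPD (see [16]).

- LexiMin, which maximizes the smallest income, then the second smallest, and so on.
- LexiMax, which minimizes the largest income, then the second largest, and so on.
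- Nash welfare, which maximizes the number of positive incomes and then their product.
- The envy sum $\sum_{i<j}|x_i-x_j|$ and the Gini index, which are equivalent on $P$.
- Potentials $\sum_i\Phi(x_i)$ with $\Phi$ strictly convex. These include congestion, $\Phi(s)=\binom s2$, and entropy, $\Phi(s)=s\ln s$.

For real $t$, let $E_t(x)=\sum_i(x_i-t)^+$. Since

$$E_t(x)=\sum_i(t-x_i)^+ +\sum_i x_i-nt, \tag{1}$$

comparing two profiles by $E_t$ is the same as comparing their total shortfall below $t$.

**Fact 1** (Hardy, Littlewood and Pólya; see [12, Chapters 2 and 4]). Suppose that $x,y$ have equal sums and $E_t(x)\le E_t(y)$ for all $t$. Then a permutation of $x$ is reached from $y$ by finitely many of the replacements in Definition 1. Hence every SPD criterion strictly prefers $x$, unless $x$ is a permutation of $y$.

Let $e_i$ be the $i$-th unit vector. A finite nonempty set $B\subseteq\mathbb Z^n$ is *M-convex* if, whenever $x,y\in B$ and $x_i>y_i$, there is $j$ with $x_j<y_j$ and $x-e_i+e_j\in B$. The integer bases of an integer polymatroid form such a set [13]. The next lemma is standard.

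**Lemma 1.** In every scenario, $P=w_1B_1+\dots+w_kB_k$ for M-convex sets $B_l$. In ADD we have $0<w_l\le W$. In TER and TER-SUB we have $w_l\in\{1,2\}$.

*Proof.* For additive valuations, item $o$ contributes the summand $w_o\{e_i: i\text{ likes }o\}$.

In TER-SUB, welfare is maximized separately on $M_1$ and $M_2$, so it suffices to consider $M_1$. Apply the matroid union theorem [14] to the truncations $\min(r_i,x_i)$. It shows that disjoint independent sets of sizes $x_1,\dots,x_n$ exist if and only if, for all $S\subseteq[n]$,

$$\sum_{i\in S}x_i\le\min_{X\subseteq M_1}\Big(|M_1\setminus X|+\sum_{i\in S}r_i(X)\Big).$$

The right side is submodular in $S$: compare $(S,X),(S',X')$ with $(S\cup S',X\cap X'),(S\cap S',X\cup X')$. It is also monotone and vanishes at $S=\emptyset$. So the max-USW profiles on $M_1$ are the integer bases of a polymatroid. ∎

## 3 Indivisible items and agents with ternary valuations

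**Definition 2 (Stable allocations).** An allocation, or its profile, is *stable* if it minimizes $E_t$ over $P$ for every real $t$ simultaneously. Let $\mathcal S$ be the set of stable allocations.

For binary additive valuations, this is the set of stable allocations of [16]. In general, the difficulty is to show that $\mathcal S$ is nonempty. We state the main tool for any $W$, since it is needed again in Section 5.

**Lemma 2 (Splicing).** Let $P=\sum_l w_lB_l$, where each $B_l$ is M-convex and $0<w_l\le W$. For all $x,y\in P$ and $\theta\in\mathbb R$, there is $z\in P$ such that every agent $i$ satisfies

1. $z_i\le\max(x_i,\theta)$;
2. $z_i\ge y_i$ or $z_i>\theta-W$.

*Proof.* Write $x=\sum_l w_lx^l$ and $y=\sum_l w_ly^l$ with $x^l,y^l\in B_l$. We maintain $z=\sum_l w_lz^l$, starting from $z^l=y^l$.

Suppose that $z_i>\max(x_i,\theta)$ for some $i$. Then $z_i^l>x_i^l$ for some $l$. By M-convexity, there is $j$ with $z_j^l<x_j^l$ and $z^l-e_i+e_j\in B_l$. Replace $z^l$ by this vector, and repeat.

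Each step lowers $\sum_l\|z^l-x^l\|_1$ by 2. So the process stops, and then property 1 holds. A coordinate of $z$ decreases only when it exceeds $\theta$, and then by at most $W$. Hence a coordinate that has ever decreased stays above $\theta-W$. This gives property 2. ∎

In TER and TER-SUB, incomes are integers and we may take $W=2$. For an integer $\theta=t$, the lemma gives

$$\min(y_i,t-1)\le z_i\le\max(x_i,t)\qquad\text{for all } i. \tag{2}$$

Comparing term by term, and using (1) for the second inequality, we obtain

$$E_s(z)\le E_s(x)\ \text{ for } s\ge t,\qquad E_s(z)\le E_s(y)\ \text{ for } s\le t-1. \tag{3}$$

These two ranges cover all integers $s$. This is what makes the value 2 special.

**Theorem 1.**

1. In TER and TER-SUB, $\mathcal S$ is nonempty and is the set of optimums of every SPD criterion.
2. In TER, any two allocations can be merged, using $O(m^2)$ item moves, into one that is at least as good as both under every SPD criterion.

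*Proof.* 1. We construct profiles $z^{(t)}$ that minimize $E_s$ for all integers $s\le t$. For $s\le0$, the function $E_s$ is constant on $P$, so $z^{(0)}$ can be any profile. Given $z^{(t-1)}$, let $x$ minimize $E_t$, and apply (3) with $y=z^{(t-1)}$. The resulting profile serves as $z^{(t)}$.

No income exceeds $2m$, so $z^{(2m)}$ minimizes $E_s$ for every integer $s$. For integer profiles, $E_s$ is linear in $s$ between consecutive integers. Thus $z^{(2m)}$ is stable.

By Fact 1, stable profiles are permutations of one another, and every SPD criterion strictly prefers them to all other profiles.

2. Run the same construction, but at step $t$ let $x$ be whichever of the two given profiles has the smaller $E_t$. Each splice moves each item at most once. The result has $E_s$ no larger than either input for every $s$, so Fact 1 applies. ∎

**Remark 1.** Minimizing the largest income in TER is NP-hard, even when each item is liked by two agents [3]. By Theorem 1, optimizing any SPD criterion in TER is therefore NP-hard. Moreover, a certificate of stability would certify a lower bound on the largest income. So, unless NP = coNP, stability has no polynomially checkable characterization like the absence of narrowing transfers in [16].

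### 3.1 Layers and Chebyshev distance

For an integer $s$, let $\mathsf{layer}_s(x)=\{i:x_i\ge s\}$. These nested sets determine the profile. For binary valuations they can be chosen independently of one another, by the partitions in [9,16]. For ternary valuations, one layer of separation suffices.

**Theorem 2.** In TER and TER-SUB, let $x,y$ be stable profiles and let $t$ be an integer. There is a stable profile $z$ with

$$\mathsf{layer}_s(z)=\mathsf{layer}_s(x)\ \text{ for } s>t,\qquad \mathsf{layer}_s(z)=\mathsf{layer}_s(y)\ \text{ for } s<t.$$

Consequently, take integers $s_1<\dots<s_k$, no two consecutive, and stable profiles $x^1,\dots,x^k$. Then a single stable profile agrees with $x^l$ on layer $s_l$ for every $l$.

*Proof.* Take $z$ from (2). By (3), $z$ is stable, with $E_t(z)=E_t(x)$ and $E_{t-1}(z)=E_{t-1}(y)$. The inequalities in (3) were obtained term by term, so every term is tight:

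$$(z_i-t)^+=(x_i-t)^+,\qquad (t-1-z_i)^+=(t-1-y_i)^+.$$

This is the first statement. For the second, start from $x^1$. For $l=2,\dots,k$, apply the first statement with $t=s_l-1$, with $x=x^l$, and with the current profile as $y$. ∎

**Theorem 3.** In TER and TER-SUB, any two stable profiles have Chebyshev distance at most 2.

*Proof.* Suppose that $x_i\ge y_i+3$. Apply Theorem 2 with $t=y_i+2$. Then $i\in\mathsf{layer}_{t+1}(z)$ but $i\notin\mathsf{layer}_{t-1}(z)$, which is impossible. ∎

Both theorems are sharp. With two agents who like a single item of value 2, the stable profiles are $(2,0)$ and $(0,2)$. Their distance is 2, and layers 1 and 2 cannot be chosen independently.

**Remark 2.** The separation of $M_1$ from $M_2$ in TER-SUB cannot be dropped. Place four agents on a cycle whose edges are items of values $2,1,2,1$. Each agent can use only one of her two incident items. Add private items of total values $0,1,2,1$. These valuations are submodular, with marginal values in $\{0,1,2\}$. The max-USW profiles are $(2,2,4,2)$ and $(1,3,3,3)$. LexiMin selects the first and LexiMax the second.

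## 4 Indivisible items and agents with other sets of values

**Theorem 4.** For a nonempty set $V$ of positive reals, the following are equivalent.

1. $V\subseteq\{a,2a\}$ for some $a>0$.
2. In every instance of ADD($V$), all SPD criteria have the same optimums.
3. In every instance of ADD($V$), LexiMin and LexiMax have a common optimum.
4. There is a constant $C$ such that, in every instance of ADD($V$) and under every SPD criterion, any two optimal profiles have distance at most $C$.

If these statements fail, then for infinitely many $n$, a LexiMin optimum and a LexiMax optimum can have distance $\Omega(\log n/\log\log n)$. The implied constant depends on $V$.

After rescaling, Theorems 1 and 3 show that statement 1 implies the others. If statement 1 fails, then $V$ contains values $a<b$ with $b\ne2a$. We use only these two values. Put

$$\delta=\begin{cases}a,& b>2a,\\ 2a-b,& 3a/2<b<2a,\\ b-a,& b\le 3a/2.\end{cases}$$

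Then $0<\delta\le a$. In the first two cases $\delta<b-a$, and in the third case $2\delta\le a$.

Fix $L\ge1$ and let $D=L+\lceil b/a\rceil$. The agents are the nodes of a complete $D$-ary tree with depths $0,\dots,4L$. An agent is *even* or *odd* according to her depth. *Plateau* $j$ consists of the agents at depths $4j,\dots,4j+3$, so plateau $L$ contains only the leaves.

Each tree edge is an item liked by its two ends. Its value is $b$ if the parent is even, and $a$ if the parent is odd. Let $\chi$ give every edge to the parent. Add private items so that, under $\chi$, every agent of plateau $j$ has income $T-j\delta$. Private items of values $a$ and $b$ suffice when $T$ is a large multiple of $a+b$, because $\delta\in a\mathbb Z+b\mathbb Z$.

**Lemma 3.** The allocation $\chi$ is optimal under LexiMin.

*Proof.* Every allocation arises from $\chi$ when some parents give edges to their children. An agent receives at most one item. In particular, an even agent who gives anything loses at least $b-a$.

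Let $\psi$ be a LexiMin optimum with the fewest moved items, and suppose that some item moves. Let $j$ be the last plateau containing a receiver, and put $\ell=T-j\delta$. Later plateaus are unchanged. All other agents have income at least $\ell$ under $\chi$, and hence also under $\psi$.

It follows that no even agent of plateau $j$ gives anything. The odd agents of plateau $j$ then receive nothing, so they give nothing either. Thus $j\ge1$, and all receivers in plateau $j$ have depth $4j$.

Let $u$ be any agent of depth $4j-1$ who gives an item. Her income under $\chi$ is $\ell+\delta$. If she receives nothing, then $\delta=a$ and she gives exactly one item. Returning this item swaps her income with her child's, contrary to the choice of $\psi$.

So $u$ receives an item from her parent $v$. The income of $v$ is then at most $\ell+\delta-(b-a)$. This is a contradiction unless we are in the third case, $\delta=b-a$.

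In that case, $v$ must receive an item, give exactly one, and end at income $\ell$. Hence distinct agents $u$ have distinct parents $v$. Giving two items leaves $u$ with $\ell+2\delta-a\le\ell$. So $u$ gives at most two items, and she ends at $\ell$ if she gives two. Therefore at least as many agents of depths $4j-2$ and $4j-1$ fall to $\ell$ as there are agents who rise from $\ell$.

Finally, the parent of such a $v$ gives an item of value $a>\delta$, so she must receive one. Her own parent is then an even agent of depth $4j-4$ who gives an item, and who therefore also falls to $\ell$. So $\psi$ has strictly more agents at income $\ell$ than $\chi$ has, and the same incomes below $\ell$. This contradicts optimality. ∎

*Proof of Theorem 4.* Give every edge to the child. Each leaf has income $T-L\delta+a$, and every other agent has income at most $T+b-Da\le T-L\delta$. So in a LexiMax optimum, no income exceeds $T-L\delta+a$.

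By Lemma 3, every LexiMin optimum has an agent with income $T$. Thus every LexiMin optimum is at distance at least $L\delta-a$ from every LexiMax optimum. Since $n\le2D^{4L}$, this distance is $\Omega(\log n/\log\log n)$. In particular, statements 2 and 3 fail.

For statement 4, choose $K$ so large that $f_1(x)=\sum_iK^{-x_i}$ and $f_2(x)=\sum_iK^{x_i}$ have the same optimums on $P$ as LexiMin and LexiMax, respectively. Define

$$f=\min\big(f_1-\min\nolimits_Pf_1,\ f_2-\min\nolimits_Pf_2\big).$$

A minimum of two real-valued SPD criteria is SPD. Every LexiMin optimum and every LexiMax optimum is optimal under $f$, so statement 4 fails. ∎

## 5 Indivisible items and agents with arbitrary additive valuations

The last criterion was tailored to the instance. With a richer set of values, each standard criterion already has distant optimums of its own.

**Theorem 5.** Fix a criterion from Example 1. For a potential, assume that $\Phi''(\tau)$ exists and is positive at some $\tau>0$. For infinitely many $n$, there are $W>0$ and an instance of ADD with exactly two optimums, whose profiles have distance $\Omega(W\log n)$. All positive values lie in $[W/4,W]$, and each item is liked by at most two agents.

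**Theorem 6.** For every $n$, there is a strictly convex function $\Phi_n$ with the following property. In every instance of ADD with $n$ agents and $W>0$, any two profiles minimizing $\sum_i\Phi_n(x_i)$ have distance less than $6W$.

### 5.1 The instance for Theorem 5, and the proof for LexiMin

The agents form a path. In each optimum, incomes are constant on one half and rise logarithmically along the other half. Mismatched item values prevent the surplus from being spread out. We do not optimize the constants.

Let $\delta=2^{-20}$, and let $L$ be a positive multiple of $1/\delta$. Put $N_j=2^j/\delta$ for $0\le j\le L$, and $N=N_L$. Define

$$H_k=\delta\,|\{j\in[L]:k\le N_j\}|,\qquad F_k=H_1+\dots+H_k,$$

$$Q_j=F_{N_j}=2^{j+1}-2+(L-j)2^j.$$

For $j\in[L]$, *block* $j$ consists of the indices $N_{j-1}<k\le N_j$. In it, $H_k=\delta(L-j+1)$. Since $H$ is nonincreasing, every $k$ in block $j$ satisfies

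$$Q_j/2\le F_{k-1}\le F_k\le Q_j,\qquad H_k\le Q_j/N_j. \tag{4}$$

There are $N$ left agents and $N$ right agents, and each side is numbered from its outer end. On each side, edge $k<N$ joins agents $k$ and $k+1$. A single edge $N$ joins the two agents numbered $N$. Edge $k$ consists of $q_k$ items of value $F_k/q_k$, liked by its two ends. The numbers $q_k$ are as follows.

- For $k\le N_0$, let $q_k=F_k$, which is an integer.
- Let $m_j=\min(Q_j-1,2^{j+2})$. For $i\in[m_j]$, edge $k=N_j-2i+1$ is *filter* $i$ of block $j$. It has $q_k=Q_j+p$, where $p=\lceil Q_j/(4\min(i,Q_j-i))\rceil$.
- Every other edge of block $j$ is *plain* and has $q_k=Q_j$.

All these items have values in $[1/4,1]$, and those of edge $N_j$ have value 1. The first and last edges of a block are plain, as are both neighbors of each filter.

Let $T=Q_L+1$. Give agent $k$ private items of total value $T-F_{k-1}\ge1$, each with value in $[1/2,1]$.

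Fix an allocation and a side. Let $\alpha_k$ be the fraction of edge $k$ that agent $k$ does not hold. Put $g_k=\alpha_kF_k$ and $g_0=0$. The income of agent $k$ is

$$T+H_k+d_k,\qquad\text{where } d_k=g_{k-1}-g_k.$$

The values of $\alpha_N$ on the two sides sum to 1. Let $\chi^{\rm left}$ have $\alpha\equiv0$ on the left and $\alpha\equiv1$ on the right. Its incomes are $T+H_k$ on the left and $T$ on the right. Let $\chi^{\rm right}$ be its mirror image. These two allocations tie under every criterion, and their distance is $H_1=\delta L=\Omega(\log N)$.

When working in block $j$, write $\rho_k=\alpha_kQ_j$ for $N_{j-1}\le k\le N_j$. This is an integer on plain edges. For $k$ in block $j$,

$$d_k=(\rho_{k-1}-\rho_k)\frac{F_{k-1}}{Q_j}-\rho_k\frac{H_k}{Q_j}. \tag{5}$$

**Lemma 4.** Let edge $k$ be filter $i$ of block $j$, and let $r$ be an integer. Suppose that either $r=i$, or $i\le Q_j/2$ and $i/2\le r\le3i/2$. Then $|\rho_k-r|\ge1/16$.

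*Proof.* Let $i'=\min(i,Q_j-i)$. Since $\lceil s\rceil\le2s$ for $s\ge1/2$, we have $i'p/Q_j\in[1/4,1/2]$. In both cases, it follows that $rq_k/Q_j=r+rp/Q_j$ is at distance at least $1/8$ from the integers. On the other hand, $\rho_kq_k/Q_j=\alpha_kq_k$ is an integer. The claim follows from $q_k\le2Q_j$. ∎

**Lemma 5.** Suppose that $d_k\ge-\delta$ throughout block $j$ and that $\rho_{N_j-2m_j}\le m_j$. Then $g_{N_j}=0$.

*Proof.* By (4) and (5), $\rho$ increases by at most $2\delta$ in one step. So it cannot increase from one plain edge to the next.

Suppose that $\rho\le i$ just before filter $i$. If $\rho=i$ just after it, then also $\rho=i$ just before it, and the value on the filter is within $2\delta$ of $i$. This contradicts Lemma 4. Hence $\rho\le i-1$ just after filter $i$. Apply this for $i=m_j,\dots,1$. ∎

*Proof of Theorem 5 for LexiMin.* Take a LexiMin optimum. By comparison with $\chi^{\rm left}$, all incomes are at least $T$, and at most $N$ of them equal $T$. In particular, $d_k\ge-\delta$ in block $L$ on both sides.

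Here $m_L=Q_L-1$. By Lemma 5, each side has either $g_N=0$, or $\alpha_k=1$ for $k=N-2m_L$. In the second case, the first $k$ agents have total income $kT$, so all of them have income $T$. Since $2k>N$, this cannot happen on both sides.

By symmetry, assume that $g_N=0$ on the left. The right side then has total income $NT$. So all its incomes equal $T$, which forces $\alpha\equiv1$ there.

On the left, suppose that $g_k=0$ for all $k\ge N_{j+1}$, where $1\le j<L$. Only the first $N_{j+1}$ agents can then differ from $\chi^{\rm left}$. By optimality, they all have income at least $T+\delta(L-j)$. So every $k$ in block $j$ satisfies $d_k\ge-\delta$ and

$$g_k\le F_k-k\delta(L-j)<\min(F_k,2^{j+1}).$$

By (4), $\rho_k<\min(Q_j,2^{j+2})$. Hence $\rho_k\le m_j$ on plain edges, and Lemma 5 gives $g_{N_j}=0$. In block $j+1$, the numbers $d_k$ are now nonnegative and sum to zero. Thus $g_k=0$ for all $k\ge N_j$.

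By induction, $g_k=0$ for all $k\ge N_1$. The first $N_1$ agents have equal incomes under $\chi^{\rm left}$, and the optimum gives them the same total. So it gives them the same incomes, and it equals $\chi^{\rm left}$. ∎

The other criteria are treated in Appendix A.

### 5.2 A criterion with bounded distance

*Proof of Theorem 6.* Let $R=8n+2$ and define

$$\Phi_n(s)=\sum_{j\in\mathbb Z}R^j\sum_{k\ge1}(s-k2^j)^+.$$

The inner sum is at most $s^22^{-j}$, and it vanishes when $2^j\ge s$. So the series converges. The function is strictly convex, since its breakpoints are dense in $[0,\infty)$. The resulting criterion is

$$f(x)=\sum_{j\in\mathbb Z}R^j\sum_{k\ge1}E_{k2^j}(x).$$

Suppose that $x,y$ are optimal and $x_u-y_u\ge6W$. Choose $\sigma=2^j$ with $W\le\sigma<2W$. Let $a$ be the least multiple of $\sigma$ with $a\ge y_u+W$. Then $x_u\ge a+\sigma+W$.

Lemma 2 with $\theta=a+\sigma$ gives a profile $z$ with

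$$\min(y_i,a)\le z_i\le\max(x_i,a+\sigma)\qquad\text{for all } i.$$

Exchanging $x$ and $y$ gives a second profile $z'$. Put

$$\Delta_t=E_t(z)+E_t(z')-E_t(x)-E_t(y).$$

For $t\notin(a,a+\sigma)$, comparison term by term gives $\Delta_t\le0$. If $z_u\le a+\sigma$, the term of agent $u$ gives $\Delta_{a+\sigma}\le-W$. Otherwise, her shortfall term in (1) gives $\Delta_a\le-W$.

For $t\in(a,a+\sigma)$, we have $E_t(z)\le E_a(z)\le E_a(y)\le E_t(y)+n\sigma$. The same holds for $z'$ and $x$, so $\Delta_t\le2n\sigma$. This open interval contains no multiple of $2^j$, and fewer than $2^r$ multiples of $2^{j-r}$ for $r\ge1$. Therefore

$$f(z)+f(z')-f(x)-f(y)\le R^j\Big(-W+2n\sigma\sum_{r\ge1}(2/R)^r\Big)=R^j\Big(\frac\sigma2-W\Big)<0.$$

This contradicts the optimality of $x$ and $y$. ∎

## Summary

Among max-USW allocations, the agreement of all SPD criteria extends from binary valuations to TER and TER-SUB. The optimal profiles are within distance 2, and their non-adjacent layers are independent. For additive valuations, the subsets of $\{a,2a\}$ are the only sets of positive values that guarantee agreement, or bounded distance under all SPD criteria. For arbitrary additive valuations, the distance depends on the criterion. It can grow logarithmically in $n$ for the standard criteria, while a suitable potential keeps it below $6W$.

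## Appendix A. Theorem 5 for the remaining criteria

We keep the instance and notation of Section 5.1, and first treat the sum of squares. On a fixed side, let $c_j$ be the sum of $d_k^2$ over block $j$.

**Lemma 6.** If $r:=g_{N_j}<2^j$, then $c_j\ge2^{-14}r$. If in addition $g_{N_{j-1}}\ge2^{j-1}$, then $c_j\ge2^{j-16}$.

*Proof.* Let $\bar\rho_k=\min(\rho_k,2^{j+1})$ and $\gamma_k=|\bar\rho_k-\bar\rho_{k-1}|$. We first show that

$$\gamma_k\ge1/16\quad\Longrightarrow\quad d_k^2\ge\gamma_k/256. \tag{6}$$

If $\rho_k>\rho_{k-1}$, then (4) and (5) give $d_k\le-\gamma_k/2$. Otherwise $\rho_k<2^{j+1}$, and they give $d_k\ge\gamma_k/2-2\delta\ge\gamma_k/4$. In both cases $d_k^2\ge\gamma_k^2/16$, which proves (6).

On plain edges, $\bar\rho$ is an integer. Consecutive plain edges are at most two steps apart, and $\bar\rho_{N_j}=r$. Hence every plain edge $k$ satisfies

$$\sum_{k<l\le N_j}d_l^2\ge\frac{|\bar\rho_k-r|}{512}. \tag{7}$$

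For the first claim, assume that $r\ge1$. If some plain edge has $|\bar\rho_k-r|>r/8$, then (7) suffices. Otherwise, all plain edges have $\rho_k=\bar\rho_k\in[7r/8,9r/8]$. There are at least $r/4$ integers $i\in[3r/4,r]$, and each satisfies $i\le2^j-1\le\min(Q_j/2,m_j)$. Apply Lemma 4 to filter $i$ and the value of $\rho$ on the preceding edge. The step into that filter has $\gamma_k\ge1/16$, so it contributes at least $2^{-12}$ by (6). Thus $c_j\ge2^{-14}r$.

For the second claim, we have $\bar\rho_{N_{j-1}}\ge2^{j-1}$. The next edge is plain; let $s$ be its integer value of $\bar\rho$. By (6), the first step of the block contributes at least $(2^{j-1}-s)^+/256$. Together with (7), this gives $c_j\ge(2^{j-1}-r)/512$. Use this bound when $r\le2^{j-2}$, and the first claim otherwise. ∎

**Lemma 7.** For every allocation other than $\chi^{\rm left}$ and $\chi^{\rm right}$, the sum of squared incomes exceeds theirs by at least $2^{-15}$.

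*Proof.* Let $x$ be the profile of such an allocation, and let $\Delta$ be the difference in question. By symmetry, assume that $\alpha_N\le1/2$ on the left. From now on, $g_k$, $d_k$ and $c_j$ refer to the left side. The total income is fixed, so

$$\Delta=\sum_{k\le N}(d_k^2+2H_kd_k)+\sum_{i\text{ on the right}}(x_i-T)^2.$$

Let $J$ be the largest $j\in[L]$ with $g_{N_j}\ge2^j$, or 0 if there is none. Since $g_N\le Q_L/2<2^L$, we have $J<L$. Put $G_k=\delta\,|\{j\in[J]:k\le N_j\}|$. Using $\sum_{k\le N_j}d_k=-g_{N_j}$ and Lemma 6, the first sum in $\Delta$ is

$$\sum_k(d_k^2+2G_kd_k)-2\delta\sum_{j>J}g_{N_j}\ \ge\ \sum_k(d_k^2+2G_kd_k)-\frac1{32}\sum_{j>J}c_j.$$

Suppose that $J\ge1$. Then $G_k=0$ for $k>N_J$, and

$$\sum_kG_k^2=\delta\sum_{i=1}^J\big(2(J-i)+1\big)2^i\le6\delta2^J.$$

Use $d_k^2+2G_kd_k\ge-G_k^2$ for $k\le N_J$, and apply the second claim of Lemma 6 to block $J+1$. This gives

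$$\Delta\ge\tfrac{31}{32}\,2^{J-15}-6\delta2^J\ge2^{-15}.$$

Suppose that $J=0$. Then $\Delta$ is at least $31/32$ times the squared Euclidean distance between $x$ and the profile of $\chi^{\rm left}$. Consider the first edge along the path on which the two allocations differ. The income of the agent just before it differs by at least $1/4$. So $\Delta\ge31/512$. ∎

*Proof of Theorem 5, concluded.*

**Potentials and Nash welfare.** Multiply the values of all edge items by a small $\varepsilon>0$. Give agent $k$ private items of total value $\tau-\varepsilon F_{k-1}$, each with value in $[\varepsilon/2,\varepsilon]$. Now $W=\varepsilon$, and each income $x_i$ becomes $\tau+\varepsilon(x_i-T)$. Since the total income is fixed, Taylor's formula shows that the potential equals

$$C_\varepsilon+\tfrac12\Phi''(\tau)\,\varepsilon^2\sum_i(x_i-T)^2+o(\varepsilon^2),$$

where $C_\varepsilon$ does not depend on the allocation. There are finitely many ways to allocate the edge items. So, by Lemma 7, for small $\varepsilon$ the optimums are exactly $\chi^{\rm left}$ and $\chi^{\rm right}$. For Nash welfare, all incomes are positive and we take $\Phi=-\ln$.

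**Envy sum and Gini index.** Return to the unscaled instance, where $|x_i-T|\le Q_L$ always holds. Let $K=2^{18}N^2Q_L$. For each integer $u$ with $|u|\le KQ_L$, add an agent who has only private items, of values in $[1/2,1]$ and total value $T+u/K$. For $|s|\le Q_L$,

$$\sum_u|s-u/K|=Ks^2+C+\eta(s),\qquad 0\le\eta(s)\le\frac1{4K},$$

where $C$ is a constant. Indeed, direct summation gives $\eta=0$ at multiples of $1/K$, and the left side is linear between them.

Pairs of path agents contribute between 0 and $4N^2Q_L$ to the envy sum. Up to a constant, the envy sum is therefore $K\sum_i(x_i-T)^2$, summed over the path agents, plus an error in $[0,5N^2Q_L]$. Since $2^{-15}K=8N^2Q_L$, Lemma 7 again leaves exactly the two optimums. The number of agents is $2^{O(L)}$, so their distance is still $\Omega(\log n)$.

**LexiMax.** In the instance of Section 5.1, change the private total of agent $k$ to $T-F_k$. Giving every edge item to its other end maps an allocation with incomes $x_i$ in the old instance to one with incomes $2T-x_i$ in the new instance. This bijection takes the two LexiMin optimums to the LexiMax optimums, and it preserves their distance. ∎
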